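# Rounds of Adaptivity Come in Multiples of log\*: The Round vs. Query Tradeoff of Every VC Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who queries noisy labels can often afford many queries but few rounds of interaction. For finding the most biased of $n$ coins, it is known that about $\log^* n$ rounds are needed to match the query complexity of full adaptivity. We determine the corresponding tradeoff for every concept class of finite VC dimension. Each point of the domain is a coin, and an unknown concept decides which coins are heavy and which are light, with a gap $\Delta$ between their biases. We ask how many tosses an $r$-round algorithm needs in order to reproduce the output of an arbitrary adaptive algorithm that makes $n/\Delta^2$ tosses.

The answer depends on a single parameter $\rho$ of the class, its Shelah $\omega$-rank, which is finite exactly when the Littlestone dimension is finite. For every class with $1\le\rho<\infty$ and every $r$, we prove upper and lower bounds that match up to a constant factor. For $r\ge\rho$ the answer is $\Theta(n\cdot\mathrm{ilog}^{(\lfloor r/\rho\rfloor)}(n)/\Delta^2)$, and a similar formula holds for $r<\rho$. This yields a trichotomy. The number of rounds needed to match full adaptivity up to a constant factor is one for finite classes, $\rho\log^* n\pm O(1)$ for infinite classes of finite Littlestone dimension, and, for fixed $\Delta$, $\Theta(n)$ for all other VC classes.

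**Keywords:** Limited adaptivity, Active learning, Noisy queries, Most biased coins, Littlestone dimension, Shelah rank

## 1. Introduction

Active learning saves labels by letting each query depend on the answers to earlier ones. When the answers come from crowd workers or experiments, each such dependence costs a waiting period, so the learner would prefer to submit its queries in a few large rounds.

Agarwal, Agarwal, Assadi and Khanna (2017) worked out the resulting tradeoff for finding the $k$ most biased of $n$ coins. For constant $k$ and gap $\Delta$, they showed that $O(n\cdot\mathrm{ilog}^{(r)}(n)/\Delta^2)$ tosses suffice in $r$ rounds, and that this is tight up to a factor $O(r^4)$. Here $\mathrm{ilog}^{(r)}$ is the $r$-fold iterated logarithm. Thus about $\log^* n$ rounds capture the full power of adaptivity. They expressed the hope that the same tradeoff could be understood for other classes of learning problems.

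We take up this question for all problems over a given concept class at once. Let $\mathcal H$ be a class of binary labelings of a set $X$. Querying $x$ returns the label $h(x)$ of an unknown target $h\in\mathcal H$, corrupted by independent noise, so each point behaves as a heavy or a light coin. An adaptive algorithm might try to identify $h$, approximate it, test one of its properties, or find a heavy coin. Whatever its goal, suppose that it makes $n/\Delta^2$ tosses. What does it cost to do the same thing in $r$ rounds?

We show that the cost is governed by one integer, the *rank* $\rho$ of $\mathcal H$. It is defined like the Littlestone dimension, with trees of arbitrarily large branching in place of binary trees. For $1\le\rho<\infty$, write

$$\rho=r(q-1)+s\ \text{ with } 1\le s\le r,\qquad j=\lfloor r/s\rfloor,\qquad \Phi_{\rho,r}(n)=n^{q}\cdot\mathrm{ilog}^{(j)}(n).\tag{1}$$

We present an algorithm, SPECULATIVE-ELIMINATION, that simulates any adaptive algorithm in $r$ rounds with $O(\Phi_{\rho,r}(n)/\Delta^2)$ tosses (Theorem 1). The reason is structural. Every adaptive algorithm over $\mathcal H$ can be rewritten as $\rho$ consecutive searches, each for the first satisfied test in a list of length $O(n)$. Each search can be done by aggressive elimination. When rounds are scarce, later searches are started before earlier ones have ended.

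We then prove that this bound is optimal **for every class of rank $\rho$ and every $r$** (Theorem 6). The difficulty is that the class is arbitrary and the algorithm may toss any of its coins, including coins that carry information about many searches at once. We use Ramsey's theorem and random sampling to find, inside any class of rank $\rho$, a pointer-chasing problem in which each coin of $X$ is relevant to only a bounded number of pointers.

Together with a simpler argument for infinite rank, these results give the trichotomy in Table 1. No VC class has round complexity $\sqrt{\log^* n}$, $1.5\log^* n$, $\log\log n$ or $\sqrt n$. Table 2 lists the first values of the tradeoff. Its first row is the law for the most biased coin, which therefore holds for every class of rank one.

**Table 1:** Rounds needed to simulate every adaptive algorithm with constant overhead, for classes of finite VC dimension. In the last row $\Delta$ is fixed.

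| Class | Examples | Rounds |
|---|---|---|
| $\rho=0$ | finite classes | $1$ |
| $1\le\rho<\infty$ | $\rho$-element subsets of $\mathbb N$; graphs of polynomials of degree $<\rho$ | $\rho\log^* n\pm O(1)$ |
| $\rho=\infty$ | thresholds; halfspaces | $\Theta(n)$ |

**Table 2:** The optimal $r$-round query complexity $\Phi_{\rho,r}(n)$, in units of $1/\Delta^2$.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $\rho=1$ | $n\log n$ | $n\log\log n$ | $n\,\mathrm{ilog}^{(3)}n$ | $n\,\mathrm{ilog}^{(4)}n$ |
| $\rho=2$ | $n^2\log n$ | $n\log n$ | $n\log n$ | $n\log\log n$ |
| $\rho=3$ | $n^3\log n$ | $n^2\log\log n$ | $n\log n$ | $n\log n$ |
| $\rho=4$ | $n^4\log n$ | $n^2\log n$ | $n^2\,\mathrm{ilog}^{(3)}n$ | $n\log n$ |

The constants in Theorems 1 and 6 depend on the class but not on $n$, $r$ or $\Delta$. We also prove a bound whose constants do not depend on the class. At a fixed noise rate, any $T$-toss algorithm over a class of Littlestone dimension $d$ can be simulated *exactly* with $O(T)$ tosses and $O(d\log^*(T/d))$ rounds in expectation (Theorem 10).

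The classification describes the hardest task over each class, and a particular task can be easier. For example, the $k$-element sets have rank $k$, although finding the $k$ heavy coins takes only $\log^* n$ rounds. We count tosses and rounds and place no limit on computation.

### 1.1. Related Work

Noisy decision trees were studied by Feige et al. (1994). Answering a question of Newman (2004), Goyal and Saks (2010) proved that computing the OR of $n$ noisy bits with $O(n)$ queries takes $\Omega(\log^* n)$ rounds, and gave more general tradeoffs. Their paper and that of Agarwal et al. (2017) are the closest to ours. Our shrinking candidate lists come from the algorithm of Agarwal et al. That algorithm also handles growing $k$ and an unknown threshold between heavy and light coins, which our classification does not address.

Later work studies adaptivity for specific bandit problems, including arm identification and pure exploration (Jin et al., 2019; Tao et al., 2019; Tuynman and Degenne, 2025) and structured action sets (Maiti et al., 2026; Peng and Yang, 2026). To our knowledge, the round vs. query tradeoff has not previously been determined for arbitrary concept classes.

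The Littlestone dimension characterizes online learning (Littlestone, 1988) and coincides with Shelah's 2-rank (Chase and Freitag, 2019). Our parameter $\rho$ is the finite form of the local $\omega$-rank of Shelah (1978). Bhaskar (2021) identified this rank with the *thicket density*, the growth exponent of the number of reachable leaves of a decision tree. The parameter is thus known, and our contribution is its role in adaptivity. No model theory is needed to read the proofs.

Several ingredients have precedents. Lemma 3 uses label-efficient prediction (Cesa-Bianchi et al., 2005). Lemma 4 is in the spirit of Blum's (1992) conversion of low-rank trees to decision lists. Searching for the first wrong guess along a decision tree is a known source of quantum speedups (Lin and Lin, 2016; Cornelissen et al., 2022). Claim 2 is a finite version of a standard fact about indiscernible sequences in stable theories. The drafting and verification in Theorem 10 resemble speculative decoding (Leviathan et al., 2023).

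### 1.2. Notation

Logarithms are binary. Let $\mathrm{ilog}^{(0)}(x)=x$ and $\mathrm{ilog}^{(i)}(x)=\max\{\log \mathrm{ilog}^{(i-1)}(x),1\}$. Let $\log^* x$ be the least $i$ with $\mathrm{ilog}^{(i)}(x)=1$. When an integer $m\ge2$ is understood, we write $a_i=\mathrm{ilog}^{(i)}(m)$. Induction gives

$$a_{j-i}\ge 2^i\quad(0\le i\le j<\log^* m),\qquad\text{and hence}\qquad \sum_{0\le i<\log^* m}1/a_i\le2.\tag{2}$$

It also gives $\mathrm{ilog}^{(i)}(Kx)\le K\cdot\mathrm{ilog}^{(i)}(x)$ for $K\ge2$ and $x\ge1$. In (1) we have $q,s\le\rho$, so

$$\Phi_{\rho,r}(Kx)\le K^{\rho+1}\,\Phi_{\rho,r}(x).\tag{3}$$

The standard facts that we use are collected in Appendix A.

## 2. Simulating Adaptive Algorithms over a Concept Class

Let $X$ be a set of coins, let $\mathcal H\subseteq\{0,1\}^X$ be nonempty, and let $\Delta\in(0,\frac12]$. Under a labeling $h$, each toss of $x$ independently returns $h(x)$ with probability $(1+\Delta)/2$ and $1-h(x)$ otherwise. Algorithms know $\mathcal H$ and $\Delta$, may be randomized, and may toss a coin repeatedly.

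An *$r$-round algorithm* submits at most $r$ multisets of coins, each chosen using only the outcomes of earlier rounds. The *query complexity* of an algorithm is its worst-case number of tosses. We say that $\mathcal B$ *$\varepsilon$-simulates* $\mathcal A$ if, for every $h\in\mathcal H$, their output distributions are within total variation distance $\varepsilon$. Then $\mathcal B$ solves every problem that $\mathcal A$ solves, with error probability larger by at most $\varepsilon$.

**Definition (Rank).** Let $V\subseteq\{0,1\}^X$ be nonempty and let $b\ge2$. A *$(b,k)$-tree in $V$* is a complete $b$-ary tree of depth $k$, with a member of $V$ at each leaf, in which any two siblings are *separated*: some coin has label 0 at all leaves below one sibling and label 1 at all leaves below the other. Let $R_b(V)$ be the supremum of the $k$ for which such a tree exists. The *rank* of $\mathcal H$ is

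$$\rho=\min_{b\ge2}R_b(\mathcal H).$$

The number $R_2(\mathcal H)$ is the Littlestone dimension. Deleting children shows that $R_b\le R_2$, and grouping levels shows that $R_b\ge\lfloor R_2/\lceil\log b\rceil\rfloor$. So $\rho$ is finite exactly when the Littlestone dimension is finite.

A $(b,1)$-tree is just $b$ distinct labelings, so $\rho=0$ exactly when $\mathcal H$ is finite. In that case one round of $O(1/\Delta^2)$ tosses identifies the target with any constant confidence.

As examples, the $k$-element subsets of $\mathbb N$ have rank $k$, and so do the graphs in $\mathbb R^2$ of polynomials of degree less than $k$. In both classes an online learner that predicts 0 whenever this is consistent makes at most $k$ mistakes, so $R_2\le k$. A $(b,k)$-tree is obtained by letting each level decide which of $b$ new coins is heavy. For polynomials, level $i$ uses the coins $(i,1),\dots,(i,b)$.

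### 2.1. A Limited-Adaptivity Simulation

Our algorithmic result is the following.

**Theorem 1.** *Let $\mathcal H$ have rank $1\le\rho<\infty$ and let $\varepsilon\in(0,1)$. There is a constant $C=C(\mathcal H,\varepsilon)$ such that, for all $\Delta$, $n\ge2$ and $r\ge1$, every algorithm of query complexity at most $n/\Delta^2$ is $\varepsilon$-simulated by an $r$-round algorithm of query complexity at most $C\cdot\Phi_{\rho,r}(n)/\Delta^2$.*

Taking $r=\rho\log^* n$ gives $q=1$ and $j=\log^* n$.

**Corollary 2.** *Every such algorithm is $\varepsilon$-simulated with $O(n/\Delta^2)$ tosses in $\rho\log^* n$ rounds.*

#### 2.1.1. Algorithm

We first rewrite the given algorithm in two steps, neither of which tosses a coin. Both are proved in Appendix B. A *decision tree* always queries exact labels.

**Lemma 3.** *Let $\mathcal H$ have Littlestone dimension $1\le d<\infty$. Every algorithm of query complexity at most $n/\Delta^2$ is $\varepsilon$-simulated by a randomized decision tree of depth at most $120\,dn/\varepsilon^3$.*

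Fix $b$ with $R_b(\mathcal H)=\rho$. A *test* is a conjunction of at most $2b$ conditions of the form $h(x)=y$.

A *search tree* is an ordered tree with a test at each non-root node and an output at each leaf. All its leaves have depth $\rho$. The *true path* of $h$ starts at the root and always moves to the first child whose test $h$ satisfies. We require that such a child exist at every step, for every $h\in\mathcal H$.

**Lemma 4.** *For every deterministic decision tree of depth at most $n$, where $n\ge1$, there is a search tree with at most $b^2n$ children per node whose true path ends at the same output for every $h\in\mathcal H$.*

It remains to find the true path using noisy tosses. To *check* a node with error $\gamma$, toss each coin of its test $\lceil2\Delta^{-2}\ln(2b/\gamma)\rceil$ times. The node *passes* if the majority outcomes satisfy its test. By Fact 1, the verdict is wrong with probability at most $\gamma$.

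---

**Algorithm 1** SPECULATIVE-ELIMINATION

**Input:** a search tree with at most $m\ge2$ children per node, a number of rounds $r$, and $\gamma\in(0,1)$.

1. Define $q,s,j$ by (1), and replace $j$ by $\min\{j,\log^* m\}$. Let $u$ be the root.
2. Repeat the following *phase* $s$ times.
   - Let $S$ be the set of children of $u$.
   - For $i=j,j-1,\dots,1$, spend one round as follows.
     - **Estimate.** Let $C_1=S$, and let $C_{k+1}$ be the set of children of nodes in $C_k$. Check the nodes of $C_1,\dots,C_{q-1}$ with error $\gamma/m$, and those of $C_q$ with error $\gamma/a_{i-1}^3$.
     - **Descend.** Repeat $q-1$ times: replace $u$ by its first child that passed in this round.
     - **Eliminate.** Let $S$ consist of the first $\lceil m/a_{i-1}^2\rceil$ children of $u$ that passed in this round, or all of them if there are fewer.
   - Now $|S|\le1$. Replace $u$ by the element of $S$.
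3. In each of the remaining $r-sj$ rounds, check all proper descendants of $u$ within distance $q-1$ with error $\gamma/m$, and **Descend**.
4. Return the output at $u$.

If a required node does not exist, return an arbitrary output.

---

Every round resolves $q-1$ levels outright, and every phase gradually resolves one more. When $r\ge\rho$ we have $q=1$, and the algorithm is a sequence of $\rho$ eliminations.

#### 2.1.2. Analysis

**Lemma 5.** *Algorithm 1 uses at most $r$ rounds and returns the output of the true path with probability at least $1-5\rho\gamma$. It makes $O(\Phi_{\rho,r}(m)/\Delta^2)$ tosses, with a constant depending only on $b$, $\rho$ and $\gamma$.*

**Proof.** The algorithm descends $r(q-1)+s=\rho$ levels in total, so it ends at a leaf.

*Correctness.* We maintain the invariant that $u$ lies on the true path and that, during a phase, $S$ contains the next node of that path.

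A move in **Descend** is correct if the at most $m$ checks of children of $u$ are all correct. It therefore fails with probability at most $\gamma$. There are at most $\rho$ such moves.

In **Eliminate**, the true child is lost only if it fails its check or if at least $m/a_{i-1}^2$ earlier children pass. The tests of all earlier children are false. By Markov's inequality, the true child is lost with probability at most

$$\frac{\gamma}{a_{i-1}^3}+\frac{m\gamma/a_{i-1}^3}{m/a_{i-1}^2}\le\frac{2\gamma}{a_{i-1}}.$$

By (2), these terms sum to at most $4\gamma$ in each of the $s\le\rho$ phases. The total failure probability is at most $5\rho\gamma$.

*Cost.* We count tosses in units of $1/\Delta^2$. A check with error $\gamma/a_{i-1}^3$ costs $O(a_i)$. In the first round of a phase, $|C_q|\le m^q$. In a later round with index $i$, we have $|C_q|\le(m/a_i^2+1)m^{q-1}$. The checks of the sets $C_q$ in one phase therefore cost

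$$O\Big(m^qa_j+\sum_{i=1}^{j-1}\big(m^q/a_i+m^{q-1}a_i\big)\Big)=O(m^qa_j),\tag{4}$$

by (2) and $\sum_{i=1}^{j-1}a_i\le\log^* m\cdot\log m=O(m)$.

All other checks occur only when $q\ge2$, in which case $r<\rho$. They cost $O(m^{q-1}\log m)$ per round. Finally, truncating $j$ in step 1 does not change $a_j$. ∎

**Proof of Theorem 1.** Apply Lemma 3 with error $\varepsilon/2$ and draw the randomness of the resulting decision tree. Apply Lemma 4 to obtain a search tree with $m=O(n)$, and run Algorithm 1 with $\gamma=\varepsilon/(10\rho)$. Lemma 5 and (3) give the result. ∎

Lemma 5 uses only that each toss is correct with probability *at least* $(1+\Delta)/2$. The simulating algorithm therefore also works when the coins have different, unknown biases on the correct sides of the gap.

### 2.2. A Matching Lower Bound for Every Class

Theorem 1 cannot be improved for any class, even if the task is only to identify the target among finitely many candidates.

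**Theorem 6.** *Let $\mathcal H$ have rank $1\le\rho<\infty$ and let $\delta\in(0,\frac12)$. There are constants $c_0>0$ and $n_0$, depending only on $\mathcal H$ and $\delta$, such that for every $n\ge n_0$ some finite $\mathcal H_n\subseteq\mathcal H$ has the following properties for every $\Delta$.*

*(a) An adaptive algorithm of query complexity at most $n/\Delta^2$ identifies every target in $\mathcal H_n$ with probability at least $1-\delta$.*

*(b) For every $r\ge1$, any $r$-round algorithm of query complexity at most $c_0\Phi_{\rho,r}(n)/\Delta^2$ identifies a uniformly random target in $\mathcal H_n$ with probability at most $\delta$.*

**Corollary 7.** *Any algorithm that identifies a uniformly random target in $\mathcal H_n$ with probability greater than $\delta$, using $O(n/\Delta^2)$ tosses, needs $\rho\log^* n-O(1)$ rounds.*

Indeed, such an algorithm has $\Phi_{\rho,r}(n)=O(n)$. For large $n$ this forces $q=1$ and $\mathrm{ilog}^{(\lfloor r/\rho\rfloor)}(n)=O(1)$, so $\lfloor r/\rho\rfloor\ge\log^* n-O(1)$.

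#### 2.2.1. The Hard Distribution

By definition, $\mathcal H$ contains an $(m,\rho)$-tree for every $m$. An arbitrary such tree need not be hard. For example, if all nodes of a level use the same separating coins, the levels can be searched in parallel. The next lemma, proved in Appendix C, finds a tree without such shortcuts.

**Lemma 8.** *Let $\mathcal H$ have rank $1\le\rho<\infty$. There is a constant $D$ such that, for every $m\ge2$, there are an $(m,\rho)$-tree in $\mathcal H$ and a labeling $g_v\in\{0,1\}^X$ for each of its nodes with the following properties.*

1. *At a leaf $v$, the labeling $g_v$ is the member of $\mathcal H$ placed there.*
2. *Every coin of $X$ belongs to at most $D$ of the sets $X_v=\{x: g_v(x)\ne g_{\mathrm{parent}(v)}(x)\}$, where $v$ ranges over the non-root nodes.*

The labelings at internal nodes need not belong to $\mathcal H$. They are used only in the analysis.

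> **Distribution $\mathcal D_m$.** Draw a leaf $L$ of the tree in Lemma 8 uniformly at random, and label the coins by $g_L$.

#### 2.2.2. Analysis

**Lemma 9.** *Let $\log^* m>\rho+1$ and $c>0$. Suppose that an $r$-round algorithm has query complexity $Q$, where $8D\Delta^2Q\le c\cdot\Phi_{\rho,r}(m)$. Under $\mathcal D_m$, it outputs $L$ with probability at most $30\rho\sqrt c+m^{-1/4}$.*

By averaging, we may assume that the algorithm is deterministic. Let $L_k$ be the ancestor of $L$ at depth $k$. Let $P$ be the joint law of $L$ and the toss outcomes. Let $P_k$ be their joint law when the coins follow $g_{L_k}$ instead of $g_L$.

Under $P_k$, and given $L_k$, the leaf $L$ is uniform below $L_k$ and independent of the outcomes. All biases lie strictly between 0 and 1, so the bound $Q$ also holds under $P_k$.

Let $N_t(v)$ be $8\Delta^2$ times the number of tosses of coins in $X_v$ during rounds $1,\dots,t$. By Lemma 8,

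$$\sum_vN_t(v)\le 8D\Delta^2Q\le c\,m^qa_j .$$

Define $Z_t(k)=\sum_{i=k+1}^{\rho}N_t(L_i)$, which measures the effort spent on the path to $L$ below depth $k$. Given $L_k$, each of its descendants at depth $i$ equals $L_i$ with probability $m^{-(i-k)}$. Hence, for $k'\ge k$,

$$\mathbb E_{P_k}\big[Z_t(k')\big]\le\frac{c\,m^qa_j}{m^{k'-k+1}}.\tag{5}$$

The following claim says that $P$ is controlled by $P_k$ as long as this effort is small.

**Claim 1.** *If an event $E$ is determined by $L$ and the outcomes of the first $t$ rounds, then*

$$P\big(E\text{ and }Z_t(k)\le\tau\big)\le\sqrt{2^{\tau}P_k(E)}.$$

**Proof.** Condition on $L$. Let $\Lambda$ be the likelihood ratio of $P$ to $P_k$ on the first $t$ rounds. Let $Y$ count the tosses in those rounds of coins on which $g_L$ and $g_{L_k}$ differ.

Each of these tosses multiplies $\Lambda$ by a factor with conditional second moment $1+\chi^2$ under $P_k$, where $\chi^2$ is as in Fact 1. Other tosses leave $\Lambda$ unchanged. Thus $\Lambda^2(1+\chi^2)^{-Y}$ evolves as a martingale of mean one.

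Every coin counted by $Y$ lies in $X_{L_i}$ for some $i>k$. So $(1+\chi^2)^Y\le2^{8\Delta^2Y}\le2^{Z_t(k)}$, and therefore

$$\mathbb E_{P_k}\big[\Lambda^2\,\mathbf 1\{Z_t(k)\le\tau\}\big]\le2^\tau .$$

Now apply Cauchy–Schwarz to $\mathbb E_{P_k}[\mathbf 1_E\cdot\Lambda\mathbf 1\{Z_t(k)\le\tau\}]$. ∎

**Proof of Lemma 9.** Suppose first that $j\ge\log^* m$. Then $r\ge j>\rho$, so $q=1$ and $a_j=1$. The chain rule, Fact 1 and (5) give $\mathrm{KL}(P_0\|P)\le\mathbb E_{P_0}[Z_r(0)]\le c$. The success probability under $P_0$ is at most $1/m$. By Pinsker's inequality it is at most $1/m+\sqrt{c/2}$ under $P$, as required.

From now on let $j<\log^* m$. We show that the algorithm needs $j+1$ rounds to gain the extra level that Algorithm 1 gains in $j$. For $0\le t\le r$, write $t=\ell(j+1)+i$ with $0\le i\le j$, and set

$$k_t=t(q-1)+\ell,\qquad \tau_t=\begin{cases}1&\text{if }i=0,\\ a_{j+1-i}/2&\text{if }i\ge1,\end{cases}\qquad G_t=\{Z_t(k_t)\le\tau_t\}.$$

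Since $r<s(j+1)$, we have $\ell\le s-1$ and hence $k_t\le\rho-1$. The event $G_0$ always holds.

For $t<r$, let $p_t=P(G_t\setminus G_{t+1})$. The coins of round $t+1$ are chosen before its outcomes are seen, so $G_{t+1}$ is determined by $L$ and the first $t$ rounds. Claim 1, Markov's inequality and (5) give

$$p_t^2\le 2^{\tau_t}\cdot\frac{c\,m^qa_j}{m^{k_{t+1}-k_t+1}\,\tau_{t+1}}.$$

There are three cases.

- If $i=0$, then $k_{t+1}-k_t=q-1$ and $\tau_{t+1}=a_j/2$. So $p_t^2\le4c$.
- If $1\le i<j$, then $k_{t+1}-k_t=q-1$, $2^{\tau_t}=\sqrt{a_{j-i}}$ and $\tau_{t+1}=a_{j-i}/2$. So $p_t^2\le2c\,a_j/\sqrt{a_{j-i}}$.
- If $i=j$, then $k_{t+1}-k_t=q$, $2^{\tau_t}=\sqrt m$ and $\tau_{t+1}=1$. So $p_t^2\le c\,a_j/\sqrt{a_0}$.

For $i\ge1$ we have $a_j\le\log a_{j-i}\le3a_{j-i}^{1/4}$. By (2), the last two cases therefore give $p_t^2\le6c\cdot2^{-i/4}$. Summing over the at most $s\le\rho$ values of $\ell$,

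$$P(G_r\text{ fails})\le\rho\Big(2\sqrt c+\sqrt{6c}\sum_{i\ge1}2^{-i/8}\Big)\le30\rho\sqrt c .$$

Finally, $k_r<\rho$, so the algorithm succeeds with probability at most $1/m$ under $P_{k_r}$. Also $2^{\tau_r}\le\sqrt m$, since $m\ge4$. By Claim 1, the probability under $P$ that the algorithm succeeds and $G_r$ holds is at most $m^{-1/4}$. ∎

**Proof of Theorem 6.** A leaf of an $(m,\rho)$-tree can be identified with $\rho(m-1)$ exact queries. At each node of the path, repeatedly take two remaining children, query a coin that separates them, and discard the child whose leaves contradict the answer. The correct child is never discarded.

Apply Lemmas 4 and 5 to this decision tree, with $\gamma=\delta/(5\rho)$ and sufficiently many rounds. This identifies the leaf with probability at least $1-\delta$ using at most $Km/\Delta^2$ tosses, for a constant $K=K(\mathcal H,\delta)\ge1$.

Take $m=\lfloor n/K\rfloor$, and let $\mathcal H_n$ consist of the leaf labelings in Lemma 8. This proves (a). For large $n$ we have $n\le2Km$, so (3) gives $\Phi_{\rho,r}(n)\le(2K)^{\rho+1}\Phi_{\rho,r}(m)$. Part (b) follows from Lemma 9 with $c=(\delta/60\rho)^2$, $c_0=c/(8D(2K)^{\rho+1})$ and $n_0$ sufficiently large. ∎

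## 3. Classes of Large or Infinite Littlestone Dimension

Section 2 fixes the class and lets the budget grow. When the class grows with the budget, one wants explicit constants. The following theorem provides them, and its simulation has no error.

**Theorem 10.** *Let $\mathcal H$ have Littlestone dimension at most $d$, where $1\le d\le T/2$. Every algorithm of query complexity at most $T$ is $0$-simulated by an algorithm that uses, in expectation, $O(T/\Delta^2)$ tosses and $O(d\log^*(T/d))$ rounds. The constants are absolute.*

For fixed $\Delta$ the overhead is constant. The theorem applies to every finite class, whose Littlestone dimension is at most $\log|\mathcal H|$.

The number of rounds is optimal up to a constant factor when $T$ is large in terms of $d$. To see this, stop a simulation once it exceeds eight times its expected number of tosses or rounds, and apply Corollary 7 to the $d$-element subsets of $\mathbb N$.

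When the Littlestone dimension is infinite, the tradeoff becomes exponential.

**Theorem 11.** *Let $\mathcal H$ have finite VC dimension and infinite rank, and fix $\Delta$. Every algorithm of query complexity $T$ is $0$-simulated in $r$ rounds with at most $r(2^{\lceil T/r\rceil}-1)$ tosses.*

*Conversely, there is a constant $c>0$ such that, for all large $T$, some finite subclass has the following property. Each of its targets can be identified with probability $3/4$ using $T$ adaptive tosses, but any $r$-round algorithm that identifies a uniformly random one with probability $1/2$ needs $r(2^{cT/r}-1)$ tosses.*

A budget of $O(T)$ therefore forces $r=\Omega(T)$, which completes Table 1. Both theorems are proved in Appendix D.

The assumption of finite VC dimension cannot be dropped. Consider the coordinate projections on $X=\{0,1\}^{\mathbb N}$. This class has infinite rank, and every yes/no question about the target is a coin. Once the randomness and the noise of a $T$-toss algorithm are fixed, its transcript is a $T$-bit function of the target. For fixed $\Delta$, one round of $O(T)$ tosses recovers this transcript with high probability, by asking for the bits of an error-correcting encoding of it.

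## 4. Conclusion

We determined the cost of limiting adaptivity for every concept class of finite VC dimension. For finite rank, the tradeoff is given up to constants by one formula, and removing the overhead takes an integer multiple of $\log^* n$ rounds, up to an additive constant. For infinite rank, removing it takes linearly many rounds. The search for a heavy coin is the basic unit of the finite-rank case: every algorithm over a class of rank $\rho$ reduces to $\rho$ consecutive searches of this kind, and every such class contains a problem that needs all of them.

Two questions remain open. The first is to classify the classes of infinite VC dimension, where the example above shows that rank is no longer the deciding parameter. The second is to find an analogue for classes of real-valued biases with no gap between the possible values.

## Appendix A. Tools from Probability and Learning Theory

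KL divergence is measured in nats. We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, as well as Fano's inequality and the finite Ramsey theorem for hypergraphs.

**Fact 1.** *The majority of $t$ tosses of a coin differs from its label with probability at most $e^{-t\Delta^2/2}$ (Hoeffding). Between one toss of a heavy coin and one toss of a light coin, in either order,*

$$\mathrm{KL}\le\chi^2=\frac{4\Delta^2}{1-\Delta^2}\le\frac{16\Delta^2}{3},\qquad\text{and hence}\qquad 1+\chi^2\le2^{8\Delta^2}.$$

**Fact 2 (Sauer–Shelah).** *A subset of $\{0,1\}^N$ of VC dimension at most $v$ has at most $(N+1)^v$ elements.*

The *threshold dimension* of a class is the supremum of the $k$ for which there are members $f_1,\dots,f_k$ and coins $x_1,\dots,x_k$ with $f_i(x_l)=1$ exactly when $i\le l$.

**Fact 3.** *A class has finite Littlestone dimension if and only if it has finite threshold dimension (Shelah, 1978; Hodges, 1997). If so, then for every fixed odd $t$, the class of pointwise majorities of $t$ of its members also has finite threshold dimension (Alon et al., 2020).*

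**Fact 4 (Littlestone, 1988; Auer and Long, 1999).** *If $\mathcal H$ has Littlestone dimension at most $d$, there is a deterministic online learner with the following guarantee. On any sequence of labeled examples that disagrees with some $h\in\mathcal H$ in $F$ positions, it makes at most $5(d+F)$ mistakes.*

**Proof.** We recall the argument. Keep a weighted list of subclasses, initially $\mathcal H$ with weight 1. On a point $x$, each subclass $V$ votes for a label $y$ that maximizes the Littlestone dimension of $V_{x,y}=\{f\in V:f(x)=y\}$. The restriction to the other label has smaller dimension than $V$. Predict by weighted majority.

After a mistake on $(x,y)$, replace each $V$ that voted against $y$ by two entries, $V$ and $V_{x,y}$, each with a quarter of its weight. Discard empty entries. The total weight is multiplied by at most $3/4$.

Follow an entry containing $h$, choosing $V$ when the example is mislabeled and $V_{x,y}$ otherwise. This entry is split at most $d+F$ times. After $M$ mistakes we therefore have $4^{-(d+F)}\le(3/4)^M$, which gives $M\le5(d+F)$. ∎

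## Appendix B. Details of the Simulation

### B.1. Proof of Lemma 3

Let $\mathcal A$ be the given algorithm and let $\alpha=60d\Delta^2/\varepsilon^2$. If $\alpha\ge1$, answer each toss by querying the exact label and adding noise. This takes at most $n/\Delta^2\le60dn/\varepsilon^2$ queries.

Otherwise, run $\mathcal A$ together with the learner of Fact 4. When $\mathcal A$ requests a toss of $x$, add noise to the learner's current prediction for $x$ and report the result. Independently, with probability $\alpha$, query $h(x)$ and give this example to the learner.

Let $W$ be the number of steps at which the prediction is wrong. Each such step is queried with conditional probability $\alpha$, and at most $5d$ of them are ever queried. Hence $\mathbb E[W]\le5d/\alpha$.

Compare this process with the one that reports a noisy copy of $h(x)$ and is otherwise identical. In the latter, $\mathcal A$ has its true output distribution. By the chain rule and Fact 1, the KL divergence of the former from the latter is at most

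$$\frac{5d}{\alpha}\cdot\frac{16\Delta^2}{3}=\frac{4\varepsilon^2}{9}.$$

Their total variation distance is thus at most $\varepsilon/2$.

The expected number of queries is at most $\alpha n/\Delta^2=60dn/\varepsilon^2$. Abort if the number would exceed $120dn/\varepsilon^3$. By Markov's inequality this adds at most $\varepsilon/2$ to the distance. ∎

### B.2. Proof of Lemma 4

For a node $u$ of the decision tree, let $V_u$ be the set of $h\in\mathcal H$ that reach it. Delete nodes with $V_u=\emptyset$ and bypass nodes that are left with one child. Every internal node now has two children. Call $R_b(V_u)$ the *rank of $u$*. The root has rank $\rho$, and ranks do not increase along a path.

We use the following observation.

> $(*)$ If $u$ has rank $k$, then its subtree contains at most $b-1$ pairwise incomparable nodes of rank $k$.

Indeed, two incomparable nodes are separated by the coin queried at their lowest common ancestor. Given $b$ such nodes, we could join their $(b,k)$-trees into a $(b,k+1)$-tree in $V_u$.

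*Blocks and exits.* The *block* of an internal node $u$ consists of the internal nodes in its subtree that have the same rank as $u$. It is a connected tree rooted at $u$. By $(*)$ it is a union of at most $b-1$ paths from $u$. So it has at most $(b-1)n$ nodes and at most $b-2$ *forks*, meaning nodes with both children in the block.

The *exits* of $u$ are the children of block nodes that lie outside the block. There are at most $bn$ exits, they are pairwise incomparable, and every $h\in V_u$ reaches exactly one of them. Each exit is a leaf or has smaller rank than $u$.

Order the exits by nondecreasing depth. The test of an exit $w$ requires the answers on the path from $u$ to $w$, but only at the forks and at the parent of $w$. It has at most $b-1$ conditions. If $u$ is a leaf, declare $u$ itself to be its only exit, with the empty test.

*The exit reached by $h\in V_u$ is the first whose test $h$ satisfies.* Let this exit be $w^*$. Its test is clearly satisfied. Let $w\ne w^*$ be an exit of no greater depth, and let $z$ be the lowest common ancestor of $w$ and $w^*$. The answer of $h$ at $z$ leads away from $w$.

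If $z$ is the parent of $w$, the test of $w$ includes $z$ and fails. Otherwise $w$ and $w^*$ both lie at least two levels below $z$. Then both children of $z$ are in the block, so $z$ is a fork, and again the test of $w$ fails.

*The search tree.* Start at the root and, for $\rho$ levels, let the children of each node be its exits. Every node $w$ at level $\rho$ is a leaf of the decision tree or has rank 0. By $(*)$, the subtree of $w$ has at most $b-1$ leaves, each within distance $b-2$ of $w$.

Replace $w$, at its position in the order, by these leaves. Give each of them the test of $w$ together with all answers on its path from $w$. The first satisfied test is now that of the leaf reached by $h$. Each test has at most $2b$ conditions, and each node has at most $b^2n$ children. ∎

## Appendix C. Details of the Lower Bound

**Overview.** To prove Lemma 8 we start from a tree of very large branching and prune it twice. The first pass, from the leaves up, makes every coin nearly constant on each set of siblings. A coin could then still be exceptional for a few children of *every* node. The second pass, from the root down, rules this out.

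**Claim 2.** *Let $\mathcal G$ have threshold dimension less than $k$, and let $M\ge4k$. Every sufficiently long sequence of members of $\mathcal G$ has a subsequence $f_1,\dots,f_M$ such that, for every coin $x$, one of the two labels occurs fewer than $2k$ times in $f_1(x),\dots,f_M(x)$.*

**Proof.** Color each increasing $2k$-tuple of positions according to which of the patterns $1^k0^k$ and $0^k1^k$ it displays on some coin. There are four colors. By Ramsey's theorem there is a subsequence $f_1,\dots,f_M$ whose tuples all have the same color.

Suppose that they all display $1^k0^k$. For $1\le l\le k$, choose a coin $x_l$ on which $f_{l+1},\dots,f_{l+2k}$ display this pattern. For $1\le i\le k$ we then have $f_{k+i}(x_l)=1$ exactly when $i\le l$. This contradicts the bound on the threshold dimension. The pattern $0^k1^k$ is excluded in the same way after reversing the sequence. So no tuple displays either pattern.

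Now suppose that both labels occur at least $2k$ times on some coin. Take the label whose $k$-th occurrence comes first. At least $k$ occurrences of the other label follow it, which produces one of the two patterns. This is a contradiction. ∎

In the situation of Claim 2, the pointwise majority of $f_1,\dots,f_M$ equals that of $f_1,\dots,f_{4k-1}$.

**Proof of Lemma 8.** Set $\mathcal G_\rho=\mathcal H$. For $i=\rho,\dots,1$, let $k_i$ be one more than the threshold dimension of $\mathcal G_i$, and let $\mathcal G_{i-1}$ be the class of pointwise majorities of $4k_i-1$ members of $\mathcal G_i$. By Fact 3, every $k_i$ is finite. Put $k=\max_ik_i$ and $D=\rho k$. These numbers depend only on $\mathcal H$.

Given $m$, choose $M\ge\max\{m,4k\}$ so large that

$$(Mm^\rho+1)^k\Big(\frac{2km^{\rho+1}}{M}\Big)^{k+1}<1.\tag{6}$$

This is possible because the left side is $O(1/M)$. Next choose $B$ large enough for Claim 2 to apply, with this $M$, to sequences of length $B$ in each of $\mathcal G_1,\dots,\mathcal G_\rho$. Since $R_B(\mathcal H)\ge\rho$, there is a $(B,\rho)$-tree in $\mathcal H$.

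*First pass.* The leaves already have labelings in $\mathcal G_\rho$. For $i=\rho,\dots,1$ and each node $u$ at depth $i-1$, apply Claim 2 to the labelings of the children of $u$, with parameter $k_i$. Keep the resulting $M$ children, and let $g_u\in\mathcal G_{i-1}$ be their pointwise majority. We obtain a complete $M$-ary tree in which, for each node, every coin belongs to $X_v$ for fewer than $2k$ of its children $v$.

*Second pass.* We select nodes level by level, starting with the root. Suppose that a set $U$ of $m^{i-1}$ nodes at depth $i-1$ has been selected, and let $C$ be the set of their $M|U|$ children. For each coin $x$, let

$$E_x=\{v\in C:x\in X_v\}.$$

By the first pass, $|E_x|\le2km^\rho$.

The set $E_x$ is determined by the vector $(g_v(x))_{v\in C}$, because each parent carries the majority label of its children. As $x$ ranges over $X$, these vectors cannot shatter $k$ coordinates, since $\mathcal G_i$ would then have threshold dimension at least $k$. By Fact 2 there are at most $(Mm^\rho+1)^k$ distinct sets $E_x$.

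Independently for each node of $U$, select $m$ of its $M$ children uniformly at random. Any $k+1$ given nodes are all selected with probability at most $(m/M)^{k+1}$. By a union bound, the probability that some $E_x$ contains more than $k$ selected nodes is at most the left side of (6). Fix a selection for which this does not happen.

After $\rho$ levels we have a complete $m$-ary tree in which every coin belongs to at most $k$ sets $X_v$ per level, and so to at most $D$ in total. Deleting subtrees preserves the separation of siblings, so this is an $(m,\rho)$-tree in $\mathcal H$. ∎

## Appendix D. Extension to Large or Infinite Littlestone Dimension

### D.1. Proof of Theorem 10

**Overview.** We first generate the tosses of the given algorithm $\mathcal A$ by a sequential process in which real data matter only at rare *alarms*. We then run this process in batches by guessing that no alarm will occur.

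Fix the internal randomness of $\mathcal A$. Let $m=\lceil T/d\rceil$ and $j=\log^* m$.

*Challenges.* A *challenge* to a predicted label $y$ of a coin $x$ runs through stages $i=j,\dots,1$. Stage $i$ takes the majority of an odd number $O(a_i/\Delta^2)$ of fresh tosses, chosen so that its error probability $\gamma_i$ is at most $1/(32a_{i-1}^3)$. The number $\gamma_i$ is known and is the same for both labels.

The challenge *survives* a stage if the majority contradicts $y$, and otherwise it stops. It raises an *alarm* if it survives every stage. The alarm probabilities for a correct and for a wrong prediction are, respectively,

$$\alpha=\prod_i\gamma_i\le\frac1{32m}\qquad\text{and}\qquad\beta=\prod_i(1-\gamma_i)\ge\frac{15}{16},$$

where the second bound uses (2). Define

$$\pi_0=\frac{1-\Delta}2-\frac{\alpha\Delta}{\beta-\alpha},\qquad \pi_1=\frac{1+\Delta}2+\frac{(1-\beta)\Delta}{\beta-\alpha}.$$

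Both lie in $[0,1]$, because $\Delta\le\frac12$ and $\beta-\alpha\ge\frac78$. They satisfy

$$(1-\alpha)\pi_0+\alpha\pi_1=\frac{1-\Delta}2,\qquad(1-\beta)\pi_0+\beta\pi_1=\frac{1+\Delta}2.\tag{7}$$

*The sequential process.* When $\mathcal A$ requests a toss of $x$, obtain a prediction $y$ from the learner of Fact 4 and challenge it. Report $1-y$ to $\mathcal A$ with probability $\pi_1$ if there is an alarm, and with probability $\pi_0$ if there is none. Otherwise report $y$. On an alarm, and only then, give the example $(x,1-y)$ to the learner.

By (7), given the past, each report has exactly the law of a real toss. So $\mathcal A$ has its true output distribution.

The learner errs on every example it receives. The expected number of mislabeled examples is at most $\alpha T\le d$. By Fact 4, the expected number of alarms is at most $10d$.

*Epochs.* Let $c_i=\lceil m/a_{i-1}^2\rceil$. Divide the process into epochs. An epoch ends after the first step at which one of the following holds:

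1. an alarm is raised;
2. the epoch has lasted $m$ steps, or $\mathcal A$ halts;
3. for some $i$, $c_i$ challenges of the epoch have survived stage $i$.

An epoch can be executed in $j$ rounds. First draft up to $m$ steps on the assumption that no alarm occurs, drawing the reports with $\pi_0$. This fixes the coins and the predictions without any toss. Then run the challenges in parallel, one stage per round, keeping only the first $c_i$ survivors of stage $i$.

A surviving challenge is dropped only if $c_i$ earlier challenges survived that stage, in which case the epoch ends before it. So every challenge up to the end of the epoch is completed. Discard all later steps. If the last step raised an alarm, redraw its report with $\pi_1$ and update the learner.

The end of an epoch is a stopping time of the sequential process, and discarded randomness is never reused. The batched execution therefore has the same law as the sequential one. By (4) with $q=1$ and $a_j=1$, an epoch costs $O(m/\Delta^2)$ tosses.

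*The number of epochs.* Call an epoch *productive* if condition 1 or 2 holds at its end. Imagine that the majorities for all stages of all drafted challenges are drawn in advance. An epoch can be unproductive only in two ways.

- The first wrong prediction in the draft fails to raise an alarm. This has probability at most $1-\beta\le1/16$.
- For some $i$, the stage-$i$ majority is wrong for at least $c_i$ correct predictions. By Markov's inequality and (2), this has probability at most $\sum_i m\gamma_i/c_i\le1/16$.

So each epoch is productive with conditional probability at least $7/8$. The expected number of productive epochs is at most $10d+T/m+1\le11d+1$. Hence there are $O(d)$ epochs in expectation. They use $O(d\log^* m)$ rounds and $O(dm/\Delta^2)=O(T/\Delta^2)$ tosses. ∎

### D.2. Proof of Theorem 11

For the upper bound, fix the randomness of the algorithm and view it as a binary tree of depth $T$. In each round, make one toss for every node in the next $\lceil T/r\rceil$ levels of the current subtree, and follow the outcomes.

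For the lower bound, Fact 3 shows that $\mathcal H$ has infinite threshold dimension. For every $N$ there are thus $f_1,\dots,f_N\in\mathcal H$ and coins $x_1,\dots,x_N$ with $f_i(x_l)=1$ exactly when $i\le l$. A toss of $x_l$ is a noisy comparison of the target index with $l$. For fixed $\Delta$, noisy binary search finds the index with probability at least $3/4$ in $O(\log N)$ comparisons (Feige et al., 1994). We can therefore choose $\log N=\Theta(T)$ so that $T$ tosses suffice.

Now consider an $r$-round algorithm of query complexity $Q$ that identifies a uniformly random $f_i$ with probability at least $1/2$. Giving it exact labels can only help, and we may then assume that it is deterministic. Let $v$ be the VC dimension of $\mathcal H$, and let $Q_t$ be the number of queries in round $t$.

Given the past, Fact 2 allows at most $(Q_t+1)^v$ answers in round $t$. By concavity, the entropy of the transcript is at most

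$$v\sum_{t=1}^r\mathbb E\big[\log(Q_t+1)\big]\le vr\log(1+Q/r).$$

By Fano's inequality, this entropy is at least $\frac12\log N-1$. For large $T$ we obtain $\log(1+Q/r)\ge cT/r$, where $c>0$ depends only on $v$ and $\Delta$. Thus $Q\ge r(2^{cT/r}-1)$. ∎
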